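# Legendre-type conditions and strict complementarity for control-affine elliptic problems with constraints on the gradient of the state

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study control-affine problems for a semilinear Neumann equation with symmetric Hölder coefficients in dimension $N\ge2$, subject to bounds on the control and to integral constraints on the gradient of the state. The leading part of the second variation is a matrix field with eigenvalues $\beta_1\le\dots\le\beta_N$. Under a linear independence condition, a local solution satisfies $\beta_1\ge0$ almost everywhere where the bounds are inactive. On the zero set of the switching function $d$, the necessary condition is instead $\beta_1+\beta_2\ge0$ almost everywhere. If $\beta_{N-1}+\beta_N<0$ on that set, a stationary control satisfying the independence condition is an $L^\infty$-local solution if and only if $d$ obeys a capacitary inequality. For $N=2$ and smooth data, this means that $d$ and $\nabla d$ have no common zero. Examples show that both eigenvalue thresholds are sharp.

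**Keywords:** optimal control, state gradient constraints, Legendre condition, bang-bang control, capacity.

## 1 Introduction

Casas, Fernández and Mateos [1] derived second order conditions for elliptic control problems with constraints on integrals $\int_\Omega g_j(\nabla y)\,dx$. These constraints add to the second variation the term $\int_\Omega D^2g(\nabla\bar y)\nabla z\cdot\nabla z\,dx$, with $g=\sum\bar\lambda_jg_j$. The term has no definite sign, and it is of leading order when the control enters affinely. We ask what optimality then requires of $D^2g$ at each point.

The calculus of variations suggests convexity, and this is the answer where the bounds are inactive. Where a bound is active, the variation $z$ of the state is the potential of a function of one sign. When such a potential concentrates at a point, at most half of its energy can lie in any one direction. Sums of *two* eigenvalues are therefore decisive.

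Let $d$ be the switching function and $\beta_1\le\dots\le\beta_N$ the eigenvalues associated with the matrix (14). For the equation $-\Delta y+y=u$ and integrands without a mixed term in $y$ and $u$, they are the eigenvalues of $D^2g(\nabla\bar y)$. For a local solution satisfying the independence condition (R) of Section 5, we prove the following.

- Where $\beta_1<0$, the control is bang-bang (Theorem 5).
- Where $\beta_1+\beta_2<0$, strict complementarity holds: $d\ne0$ almost everywhere. For smooth data, $|\{|d|\le t\}|\le Ct^\kappa$ with some $\kappa>0$ on compact interior parts of this region (Theorems 5 and 7).
- If $\beta_{N-1}+\beta_N<0$ on $\{d=0\}$, then $|K|\le C\operatorname{cap}(K)\max_K|d|$ for all compact $K$. Hence $|\{|d|\le t\}|\le Ct$, and $\{d>0\}$ has finite perimeter. Conversely, this inequality makes any stationary control an $L^\infty$-local solution (Theorem 6).
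- For $N=2$ and smooth data, the capacitary inequality is equivalent to $\nabla d\neq0$ on $\{d=0\}$, boundary points included (Theorem 8).

Theorem 9 shows that the two thresholds involving sums are sharp.

The first item is an elliptic form of Kelley's condition [8]. Oscillating variations were used in a similar way by Mazari, Nadin and Privat [9]. Bounds on $|\{|d|\le t\}|$, or the nonvanishing of $\nabla d$, are usually hypotheses in the second order theory of bang-bang controls; see [2, 4], and [14] for an approach through Bessel potential spaces. Here they are consequences of optimality.

The closest results concern unstable free boundaries: Monneau and Weiss [11], Chanillo, Kenig and To [3], and Ferreri, Mazari-Fouquer and Prunier [7]. The last paper proves, among other things, that the essential boundary of an optimal set is regular for a class of planar bilinear problems. In these works the counterpart of our matrix is a negative multiple of the identity, the switching function solves an obstacle-type equation, and the analysis uses blow-ups and monotonicity formulas. With gradient constraints the matrix can be indefinite, and we use neither such an equation nor a monotonicity formula. Their settings differ from ours, so their statements are not formal special cases of ours.

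Sections 2 and 3 treat the state equation and the functionals. Section 4 studies variations that concentrate at a point. The optimality conditions and the examples are in Section 5.

We now formulate the problem. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$ of class $C^{1,\alpha}$, $0<\alpha<1$. Let $Ay=-\operatorname{div}(a\nabla y)$, where the matrix $a\in C^{0,\alpha}(\bar\Omega)$ is symmetric and positive definite. For $0\le j\le m$, let $g_j\in C^2(\mathbb R^N)$, and let $f(x,y,u)$ and $l_j(x,y,u)$ be of class $C^2$ on $\bar\Omega\times\mathbb R^2$ and **affine in $u$**. Given $u_a,u_b\in L^\infty(\Omega)$ with $u_b-u_a\ge\sigma>0$, put $U_{ad}=\{u:u_a\le u\le u_b\text{ a.e.}\}$. The problem is

$$\textbf{(P)}\quad\begin{cases}\text{Minimize } J(u)=G_0(u),\quad u\in U_{ad},\\ G_j(u)=0,\quad 1\le j\le n_e,\\ G_j(u)\le0,\quad n_e<j\le m,\end{cases}$$

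where $0\le n_e\le m$,

$$G_j(u)=\int_\Omega\big[g_j(\nabla y_u)+l_j(x,y_u,u)\big]dx,$$

and

$$Ay_u=f(x,y_u,u)\ \text{ in }\Omega,\qquad\partial_{\nu_A}y_u=0\ \text{ on }\Gamma.\tag{1}$$

We assume $\partial_yf\le-\mu<0$ for all $x,y$ and all $u$ in an open interval containing the essential ranges of $u_a$ and $u_b$. The data are called *smooth* if $\Gamma,a,f,l_j,g_j,u_a,u_b$ are of class $C^\infty$.

**Remark 1** *As in [1], local solutions are understood in the $L^\infty$ sense. The necessary conditions thus apply also to global and $L^p$-local solutions, while sufficiency is asserted only in $L^\infty$. We require more of $a$ and $\Gamma$ than [1] does. In return, no growth condition on $g_j$ is needed.*

## 2 State equation

We write $D_r(x)$ for open balls, $D_r=D_r(0)$, and $|E|$ for Lebesgue measure. On $H^1(\Omega)$ and its dual we use

$$(v,\phi)=\int_\Omega(a\nabla v\cdot\nabla\phi+v\phi),\qquad\|v\|^2=(v,v),\qquad\|h\|_*=\sup_{\|\phi\|\le1}\int_\Omega h\phi .$$

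Functions in $H^1(\Omega)$ are extended to $\mathbb R^N$ by a fixed bounded operator. We shall use the elementary inequalities

$$\|ch\|_*\le C\|c\|_{C^1(\bar\Omega)}\|h\|_*,\qquad\int_{\mathbb R^{N-1}}\sup_t\phi(x',t)^2dx'\le C\|\phi\|^2,\tag{2}$$

the second in any orthonormal coordinates. The next statement is the Schauder estimate for the conormal problem [13, Chapter 3].

**Proposition 1** *Let $c,F_0\in L^\infty(\Omega)$, $c\ge\mu>0$, and $F\in C^{0,\alpha}(\bar\Omega)^N$. The solution of*

$$\int_\Omega(a\nabla w\cdot\nabla\phi+cw\phi)=\int_\Omega(F_0\phi+F\cdot\nabla\phi)\quad\forall\phi\in H^1(\Omega)\tag{3}$$

*satisfies $\|w\|_{C^{1,\alpha}}\le C(\|F_0\|_\infty+\|F\|_{C^{0,\alpha}})$, uniformly for bounded $\|c\|_\infty$.*

For smooth data we also need a borderline estimate. Let $\Lambda^1$ consist of the restrictions to $\bar\Omega$ of bounded continuous functions on $\mathbb R^N$ satisfying Zygmund's condition

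$$|v(x+\xi)-2v(x)+v(x-\xi)|\le C|\xi|.\tag{4}$$

Let $\Lambda^2$ consist of the restrictions of bounded $C^1$ functions whose first derivatives are bounded and satisfy (4). By Taylor's formula, both classes are preserved by composition with smooth functions.

**Proposition 2** *If $\Gamma$ and $a$ are smooth and $F\in(\Lambda^1)^N$, the solution of (3) belongs to $\Lambda^2$.*

*Proof.* Since $w$ is bounded, we may assume $c=1$. Taking the gradient of a Newtonian potential, write $F_0=-\operatorname{div}F_1$ with $F_1\in(\Lambda^1)^N$. The right side of (3) becomes $\int_\Omega(F+F_1)\cdot\nabla\phi-\int_\Gamma(F_1\cdot\nu)\phi$. By Schauder theory, $(F,F_1)\mapsto w$ is bounded from $C^{k-1,1/2}$ to $C^{k,1/2}$ for $k=1,2$. Now interpolate, using $\Lambda^k=(C^{k-1,1/2}(\bar\Omega),C^{k,1/2}(\bar\Omega))_{1/2,\infty}$; see [12]. □

**Theorem 1** *The map $u\mapsto y_u$ is well defined and $C^2$ from an $L^\infty$-neighbourhood of $U_{ad}$ into $C^{1,\alpha}(\bar\Omega)$, and it is bounded on $U_{ad}$. Its derivative $z$ in the direction $h$ solves*

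$$Az=\partial_yf\,z+\partial_uf\,h,\qquad\partial_{\nu_A}z=0.\tag{5}$$

*The operator $h\mapsto z$ from $H^1(\Omega)'$ to $H^1(\Omega)$ is uniformly bounded for $u\in U_{ad}$ and depends continuously on $u$ in the operator norm.*

*Proof.* Existence, uniqueness and the bound $\|y_u\|_\infty\le\|f(\cdot,0,u)\|_\infty/\mu$ follow from monotonicity, as in [1, Theorem 1]. Proposition 1 and the implicit function theorem give the regularity and (5). Since $f$ is affine in $u$, the function $\partial_uf$ involves only $x$ and $y_u$. It is therefore bounded in $C^1(\bar\Omega)$ and continuous in that norm with respect to $u$. The last assertion follows from (2). □

## 3 Derivatives of the functionals

For $\lambda\in\mathbb R^{m+1}$ put

$$L=\sum_{j=0}^m\lambda_jG_j,\qquad g=\sum_{j=0}^m\lambda_jg_j,\qquad l=\sum_{j=0}^m\lambda_jl_j,\qquad H=l+\varphi f.$$

The adjoint state $\varphi_u$ is the solution of (3) with $c=-\partial_yf$, $F_0=\partial_yl$ and $F=Dg(\nabla y_u)$. Derivatives of $H$ are evaluated at $(x,y_u,u,\varphi_u)$.

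**Theorem 2** *The functional $L$ is of class $C^2$, and with $z$ given by (5),*

$$L'(u)h=\int_\Omega\partial_uH\,h,\qquad L''(u)h^2=\int_\Omega\big[D^2g(\nabla y_u)\nabla z\cdot\nabla z+\partial^2_{yy}H\,z^2+2\partial^2_{yu}H\,zh\big].\tag{6}$$

*For $u\in U_{ad}$, the functions $\partial_uH$ and $\partial_{yu}^2H$ are bounded in $C^1(\bar\Omega)$, and*

$$|L''(u)h_1h_2|\le C\|h_1\|_*\|h_2\|_*.\tag{7}$$

*Given $\bar u\in U_{ad}$ and $\delta>0$, every $u\in U_{ad}$ sufficiently close to $\bar u$ in $L^\infty$ satisfies*

$$|[L''(u)-L''(\bar u)]h^2|\le\delta\|h\|_*^2\quad\forall h\in L^\infty(\Omega).\tag{8}$$

*For smooth data, $\partial_uH\in\Lambda^2$.*

*Proof.* The chain rule and the adjoint equation give (6), as in [1, Theorems 2 and 3]. The map $u\mapsto\varphi_u$ is continuous into $H^1$ and, by Proposition 1, bounded in $C^{1,\alpha}$. Hence it is continuous into $C^1$. The functions $\partial_uH$ and $\partial^2_{yu}H$ involve only $x,y_u,\varphi_u$, so they too are bounded and continuous in $C^1$. Now (7) and (8) follow from (2) and Theorem 1. For smooth data, Proposition 2 gives $y_u\in\Lambda^2$, then $Dg(\nabla y_u)\in(\Lambda^1)^N$, and finally $\varphi_u\in\Lambda^2$. □

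## 4 Variations concentrating at a point

The basic inequality follows from a Rellich identity. In the whole space it is a virial computation, and its planar case is akin to Delort's cancellation for vorticity of one sign [6]. We also need it at a Neumann boundary, in oblique directions.

**Lemma 1** *Let $\Pi$ be $\mathbb R^N$ or $\{x_N>0\}$. Let $h\ge0$ be bounded with bounded support, and let $V\in H^1(\Pi)$ satisfy $\int_\Pi(\nabla V\cdot\nabla\phi+V\phi)=\int_\Pi h\phi$ for all $\phi\in H^1(\Pi)$. Then, for every unit vector $e$,*

$$2\int_\Pi(\partial_eV)^2\le\int_\Pi(|\nabla V|^2+V^2).\tag{9}$$

*Proof.* Let $\Phi(|x|)$ be the fundamental solution of $-\Delta+1$, which is radially decreasing. Then $V(x)=\int_\Pi K(x,\xi)h(\xi)d\xi$. In the whole space $K=\Phi(|x-\xi|)$, and in the half-space

$$K=\Phi(|x-\xi|)+\Phi\big((|x-\xi|^2+4x_N\xi_N)^{1/2}\big).$$

In particular $V\in H^2(\Pi)$, and $V$ decays exponentially with its derivatives.

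Write $e=(e',e_N)$ and consider the linear field

$$X(x)=\big((e'\cdot x'+2e_Nx_N)e',\ e_N^2x_N\big).$$

It is tangent to $\{x_N=0\}$ and satisfies $X(x)\cdot x=(e\cdot x)^2$ and $\operatorname{div}X=1$. Take $\phi=X\cdot\nabla V$, integrate by parts, and use the symmetry of $K$. This gives

$$\int_\Pi\big(|\nabla V|^2+V^2-2(\partial_eV)^2\big)=-2\int_\Pi h\,X\cdot\nabla V=-\iint(\mathcal XK)\,h(x)h(\xi)\,dx\,d\xi,\tag{10}$$

where $\mathcal X=X(x)\cdot\nabla_x+X(\xi)\cdot\nabla_\xi$. Since

$$\mathcal X|x-\xi|^2=2(e\cdot(x-\xi))^2,\qquad\mathcal X(x_N\xi_N)=2e_N^2x_N\xi_N,$$

we have $\mathcal XK\le0$. □

For $0\ne h\in L^\infty(\Omega)$, define $w_h$ by $(w_h,\phi)=\int_\Omega h\phi$ for all $\phi$, so that $\|w_h\|=\|h\|_*$. Put

$$M(h)=\|h\|_*^{-2}\int_\Omega\nabla w_h\otimes\nabla w_h .$$

These matrices are nonnegative and uniformly bounded, and $M(th)=M(h)$ for $t\ne0$. A sequence of nonzero bounded functions $h_n$ *concentrates at* $x_0\in\bar\Omega$ if $h_n=0$ outside $D_{r_n}(x_0)$, with $r_n\to0$.

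**Lemma 2** *Let $h_n$ concentrate at $x_0$, with $\|h_n\|_*=1$, and put $w_n=w_{h_n}$. Then $w_n\rightharpoonup0$ in $H^1(\Omega)$, and $\nabla w_n\to0$ in $L^2(\Omega\setminus D_r(x_0))$ for each $r>0$. Moreover,*

$$a(x_0):M(h_n)\to1,\qquad\|(c-c(x_0))h_n\|_*\to0\quad\forall c\in C^1(\bar\Omega).$$

*Proof.* Because $N\ge2$, the functions vanishing near $x_0$ are dense in $H^1(\Omega)$. Hence $w_n\rightharpoonup0$, and $w_n\to0$ in $L^2$. If $\chi$ is smooth and vanishes near $x_0$, testing with $\chi^2w_n$ gives $\chi\nabla w_n\to0$ in $L^2$. The first displayed limit now follows from $\|w_n\|=1$.

For the second, let $\chi_n$ be a standard cutoff between $D_{r_n}(x_0)$ and $D_{2r_n}(x_0)$. By the Sobolev embedding,

$$\|(c-c(x_0))\chi_n\phi\|\le C\big(r_n\|\phi\|+\|\phi\|_{L^2(D_{2r_n}(x_0))}\big)=o(1)\|\phi\|.\qquad\square$$

**Lemma 3** *Let $h_n$ concentrate at $x_0\in\bar\Omega$, let each $h_n$ have one sign, and let $M(h_n)\to M$. If $B_0$ is symmetric and $\beta_1\le\dots\le\beta_N$ are the eigenvalues of $a(x_0)^{-1}B_0$, then*

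$$\beta_1+\beta_2\le2\,B_0:M\le\beta_{N-1}+\beta_N.$$

*Proof.* We may assume $h_n\ge0$. After an affine change of variables, $x_0=0$ and $a(0)=I$. If $x_0\in\Gamma$, we may also assume that $\Omega$ is locally $\{x_N>\gamma(x')\}$ with $\nabla\gamma(0)=0$. Normalize $\|h_n\|_*=1$. By Lemma 2, $\operatorname{tr}M=1$.

In the boundary case, apply the map $(x',x_N)\mapsto(x',x_N-\gamma(x'))$. It preserves volume and its differential at $0$ is $I$, so by Lemma 2 it does not change the limit $M$. In both cases $w_n$ now solves, near $0$ in $\Pi$, an equation of the same form with a continuous matrix $\tilde a$ such that $\tilde a(0)=I$.

Fix a cutoff $\chi$ supported in this neighbourhood and equal to $1$ near $0$. By Lemma 2, the functions $\chi(\tilde a-I)\nabla w_n$, $w_n\nabla\chi$ and $\tilde a\nabla w_n\cdot\nabla\chi$ tend to zero in $L^2$. Testing with $\chi\phi$ therefore gives

$$\int_\Pi\big(\nabla(\chi w_n)\cdot\nabla\phi+\chi w_n\phi\big)=\int_\Pi h_n\phi+o(1)\|\phi\|_{H^1(\Pi)}.$$

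Thus $\chi w_n$ differs by $o(1)$ in $H^1(\Pi)$ from the potential of $h_n$ in Lemma 1. Passing to the limit in (9), we get $M\le\frac12I$. In an eigenbasis of $B_0$, the diagonal entries of $M$ lie in $[0,\frac12]$ and add up to $1$. This proves both inequalities. □

We next compute $M$ for rescaled profiles. Fix $x_0\in\Omega$. Let $\theta$ be bounded with bounded support, and of mean zero if $N=2$. Let $V_\theta$ be the solution of $-\operatorname{div}(a(x_0)\nabla V)=\theta$ in $\mathbb R^N$ that vanishes at infinity, and put

$$P(\theta)=\int_{\mathbb R^N}\nabla V_\theta\otimes\nabla V_\theta.$$

**Lemma 4** *Let $x_n\to x_0\in\Omega$ and $r_n\to0$. Let $\theta_n$ be uniformly bounded, vanish outside $D_1$, and converge weakly in $L^2$ to $\theta\ne0$. If $N=2$, assume $\int\theta_n=0$. Then $h_n(x)=\theta_n((x-x_n)/r_n)$ satisfies*

$$r_n^{-N-2}\|h_n\|_*^2\to a(x_0):P(\theta)>0,\qquad M(h_n)\to\frac{P(\theta)}{a(x_0):P(\theta)}.$$

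*Proof.* For $\|\phi\|\le1$, the functions $r_n^{N/2-1}\phi(x_n+r_n\cdot)$ are bounded in $H^1(D_1)$. This follows from Sobolev's inequality if $N\ge3$, and holds after subtracting the mean if $N=2$. Since $\theta_n\to\theta$ strongly in $H^1(D_1)'$, replacing $\theta_n$ by $\theta$ changes $h_n$ by $o(r_n^{1+N/2})$ in $\|\cdot\|_*$. So we may assume $\theta_n=\theta$.

Put $v_n=r_n^{1-N/2}V_\theta((\cdot-x_n)/r_n)$. Since $|V_\theta(x)|\le C(1+|x|)^{-\max(1,N-2)}$, we have $v_n\to0$ in $L^2(\Omega)$. Also $\int_{\mathbb R^N}\nabla v_n\otimes\nabla v_n=P(\theta)$, and $\nabla v_n\to0$ in $L^2$ outside every neighbourhood of $x_0$. Hence

$$(v_n,\phi)=r_n^{-1-N/2}\int_\Omega h_n\phi+o(1)\|\phi\|.$$

That is, $r_n^{-1-N/2}w_{h_n}-v_n\to0$ in $H^1(\Omega)$, which gives both limits. □

## 5 Optimality conditions for problem (P)

Let $\bar u$ be feasible, with state $\bar y$, and let $I_0=\{j\ge1:G_j(\bar u)=0\}$. By Theorem 2, $G_j'(\bar u)h=\int_\Omega\psi_jh$ with $\psi_j\in C^1(\bar\Omega)$.

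### 5.1 First order necessary conditions

Let $\Sigma$ be the set of points of $\Omega$ all of whose neighbourhoods meet both $\{\bar u>u_a\}$ and $\{\bar u<u_b\}$ in sets of positive measure. Our regularity assumption is:

**(R)** The restrictions to $\Sigma$ of the functions $\psi_j$, $j\in I_0$, are linearly independent.

It is void if $I_0=\emptyset$. It follows from assumption (14) of [1], but unlike that assumption it can hold for bang-bang controls with active constraints.

**Theorem 3** *Let $\bar u$ be a local solution satisfying (R). There is a unique $\bar\lambda$ with $\bar\lambda_0=1$, with $\bar\lambda_j\ge0$ and $\bar\lambda_jG_j(\bar u)=0$ for $j>n_e$, such that $d=\sum_j\bar\lambda_j\psi_j$ satisfies*

$$d\ge0\ \text{ a.e. in }\{\bar u<u_b\},\qquad d\le0\ \text{ a.e. in }\{\bar u>u_a\}.\tag{11}$$

*Proof.* The Fritz John rule [5] provides a nonzero multiplier with these properties, except that only $\bar\lambda_0\ge0$ is known. By continuity, (11) forces $d=0$ on $\Sigma$. So (R) excludes $\bar\lambda_0=0$ and gives uniqueness. □

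A feasible control with such a multiplier is called *stationary*. From now on $L,g,H$ correspond to $\bar\lambda$, derivatives are taken at $\bar u$, and $Z=\{x\in\bar\Omega:d(x)=0\}$. By (11),

$$L'(\bar u)h=\int_\Omega|d||h|\quad\text{whenever }\bar u+h\in U_{ad}.\tag{12}$$

The next lemma will be used to restore the constraints at quadratic cost.

**Lemma 5** *Let $\bar u$ be stationary, let $D\Subset\Omega$ be a ball centred at a point of $\Sigma$, and let $\varepsilon>0$. There is an $L^1$-continuous family $k_s$, defined for small $|s|$, vanishing outside $D$ and having the sign of $s$, such that $\bar u+2k_s\in U_{ad}$ and*

$$\int_\Omega k_s=s,\qquad\|k_s\|_\infty\le\varepsilon,\qquad\|k_s\|_*\le C|s|,\qquad\int_\Omega|d||k_s|\le Cs^2.\tag{13}$$

*Proof.* By symmetry, consider $s\ge0$. If $d\le0$ in $D$, then $d(u_b-\bar u)=0$ a.e. in $D$. In that case take $k_s=s(u_b-\bar u)1_D/\int_D(u_b-\bar u)$.

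Otherwise choose $p\in D$ with $d(p)>0$. By (11), the set $D\cap\{d\le0\}$ has positive measure. Let $q\in D$ be one of its density points, and choose coordinates in which $p-q$ points in the positive $x_N$ direction. Take $\rho$ so small that $\bar D_\rho(p)$ and $\bar D_\rho(q)$ lie in $D$ and $d\ge c>0$ on $\bar D_\rho(p)$.

The projection $W$ of $\bar D_\rho(q)\cap\{d\le0\}$ on $\mathbb R^{N-1}$ is compact and has measure $\omega>0$. For $x'\in W$, let $t(x')$ be the largest $t\le p_N$ such that $(x',t)\in\bar D$ and $d(x',t)\le0$. This function is upper semicontinuous. Since $d$ is Lipschitz, $p_N-t(x')$ is bounded below by a positive constant, and

$$0<d(x',x_N)\le C(x_N-t(x'))\quad\text{for }t(x')<x_N\le p_N.$$

In particular $\bar u=u_a$ a.e. in this region. With $\varepsilon'=\min(\varepsilon,\sigma/2)$, let $k_s$ be $\varepsilon'$ times the indicator function of

$$\{x'\in W,\ t(x')<x_N<t(x')+s/(\varepsilon'\omega)\}.$$

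The bound on $\|k_s\|_*$ follows from the second inequality in (2). The other properties are immediate. □

### 5.2 Second order necessary conditions

Define the continuous symmetric matrix field

$$B=(\partial_uf)^2\,D^2g(\nabla\bar y)+2\,\partial_uf\;\partial^2_{yu}H\;a,\tag{14}$$

and let $\beta_1(x)\le\dots\le\beta_N(x)$ be the eigenvalues of $a(x)^{-1}B(x)$.

**Theorem 4** *Let $\bar u$ be a local solution satisfying (R). Let $h_n$ concentrate at $x_0\in\bar\Omega$, with*

$$\bar u+h_n\in U_{ad},\qquad\int_\Omega|d||h_n|=o(\|h_n\|_*^2),\qquad M(h_n)\to M.$$

*Then $B(x_0):M\ge0$.*

*Proof.* Fix $\delta>0$. Choose $\varepsilon$ so small that, within $L^\infty$-distance $2\varepsilon$ of $\bar u$, the control $\bar u$ is optimal, the inactive constraints hold, and (8) is valid. Multiplying the sequence by a small constant, we may assume $\|h_n\|_\infty\le\varepsilon$ and $\bar u+2h_n\in U_{ad}$. Put $\tau_n=\|h_n\|_*$, which tends to zero.

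*The second derivative.* Let $z_n$ and $w_n$ correspond to $h_n/\tau_n$. By Lemma 2 and Theorem 1, $z_n\to0$ in $L^2$. Then (5) and Lemma 2 give $z_n=\partial_uf(x_0)w_n+o(1)$ in $H^1$. Since $\int w_nh_n/\tau_n=1=a(x_0):M$, formula (6) and Lemma 2 yield

$$\tau_n^{-2}L''(\bar u)h_n^2\to B(x_0):M.\tag{15}$$

*The constraints.* Let $G=(G_j)_{j\in I_0}$. By (R), there are points $x_i\in\Sigma$, $i\in I_0$, for which $T=(\psi_j(x_i))_{j,i}$ is invertible. Apply Lemma 5 in disjoint balls centred at these points, and let $k(s)$, $s\in\mathbb R^{I_0}$, be the sum of the resulting functions. If the balls are small enough, then $|T^{-1}G'(\bar u)k(s)-s|\le|s|/4$.

The weak convergence in Lemma 2 gives $G'(\bar u)h_n=o(\tau_n)$. By Taylor's formula and (7), there are numbers $0<\rho_n=o(\tau_n)$ such that

$$\big|s-T^{-1}G(\bar u+h_n+k(s))\big|\le\tfrac14|s|+C|s|^2+\tfrac12\rho_n .$$

The controls appearing here belong to $U_{ad}$ by convexity. The map inside the norm is continuous in $s$, because $G$ is Lipschitz on $U_{ad}$ for the $L^1$ norm. For large $n$ it sends $\{|s|\le\rho_n\}$ into itself, so Brouwer's theorem provides a fixed point $s_n$. The control $u_n=\bar u+h_n+k(s_n)$ is feasible and satisfies $G(u_n)=0$. If $I_0=\emptyset$, simply take $u_n=\bar u+h_n$.

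*Conclusion.* By (7), (8), (12), (13) and (15),

$$0\le J(u_n)-J(\bar u)=L(u_n)-L(\bar u)\le\tfrac12\tau_n^2\big(B(x_0):M+\delta+o(1)\big).$$

Let $n\to\infty$ and then $\delta\to0$. □

For compact $K\subset\bar\Omega$, define

$$\operatorname{cap}(K)=\inf\{\|\phi\|^2:\phi\text{ Lipschitz on }\bar\Omega,\ \phi\ge1\text{ on }K\}.$$

Note that $|K|\le\operatorname{cap}(K)\le|\Omega|$. The inequality of interest is

$$|K|\le C\operatorname{cap}(K)\,\max_K|d|.\tag{16}$$

**Theorem 5** *Let $\bar u$ be a local solution satisfying (R).*

*(i) $\beta_1\ge0$ a.e. in $\{u_a<\bar u<u_b\}$.*

*(ii) $\beta_1+\beta_2\ge0$ a.e. in $Z$. More precisely, if $x_0\in\Omega$ and $(\beta_1+\beta_2)(x_0)<0$, there is $c>0$ such that*

$$\big|\{|d|\le cr^2\}\cap D_r(x)\big|\le\tfrac12|D_r|\quad\text{for }|x-x_0|\le c,\ 0<r\le c.\tag{17}$$

*(iii) If $x_0\in\bar\Omega$ and $(\beta_{N-1}+\beta_N)(x_0)<0$, then (16) holds, with one constant, for all compact subsets of some relative neighbourhood of $x_0$.*

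*Proof.* Let $E^+=\{u_b-\bar u\ge\sigma/2\}$ and $E^-=\Omega\setminus E^+$. A variation that vanishes outside $E^\pm$, has sign $\pm$, and is bounded by $\sigma/2$ respects the bounds.

(iii) If the claim fails, there are compact sets $K_n\subset\bar\Omega\cap D_{1/n}(x_0)$ with $|K_n|>n\operatorname{cap}(K_n)\max_{K_n}|d|$. Choose the sign so that $|K_n\cap E^\pm|\ge|K_n|/2$, and put $h_n=\pm\frac\sigma21_{K_n\cap E^\pm}$. Testing with the functions in the definition of capacity, we find

$$\|h_n\|_*^2\ge\frac{\sigma^2|K_n|^2}{16\operatorname{cap}(K_n)},\qquad\text{hence}\qquad\int_\Omega|d||h_n|\le\frac8{\sigma n}\|h_n\|_*^2 .$$

Along a subsequence, $M(h_n)\to M$. Theorem 4 gives $B(x_0):M\ge0$, while Lemma 3 gives $B(x_0):M<0$.

(ii) Inequality (17) shows that $x_0$ is not a density point of $Z$, so it suffices to prove (17). For $N=2$ it follows from (iii) and $\operatorname{cap}(K)\le|\Omega|$.

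Let $N\ge3$, and suppose (17) fails for $c=1/n$ on a ball $D_{r_n}(x_n)$. For a subsequence and a fixed sign, the set $\{|d|\le r_n^2/n\}\cap E^\pm$ fills at least a quarter of this ball. Its indicator functions $\chi_n$, rescaled to $D_1$, have a subsequential weak limit $\chi\ge0$ with $\chi\ne0$.

Let $0\le\theta\in C_c(\mathbb R^N)$ with $\chi\theta\neq0$. Apply Lemma 4 to a small multiple of $\pm\chi_n\theta$. The resulting $h_n$ satisfy $\int|d||h_n|=o(r_n^{N+2})$, so Theorem 4 yields

$$B(x_0):P(\chi\theta)\ge0.$$

Now replace $\theta$ by $\theta((\cdot-\xi)/\rho)$, where $\xi$ is a Lebesgue point of $\chi$ with $\chi(\xi)>0$, and let $\rho\to0$. Translations and dilations change $P$ only by positive factors, and $P$ is continuous for the $L^{2N/(N+2)}$ norm. Therefore

$$B(x_0):P(\theta)\ge0\quad\text{for all }0\le\theta\in C_c(\mathbb R^N).\tag{18}$$

Choose linear coordinates with $a(x_0)=I$ and $B(x_0)=\operatorname{diag}(\beta_1,\dots,\beta_N)$. Take $\theta=\theta_1(x_1,x_2)\,\theta_2(x_3/R,\dots,x_N/R)$, where both factors are nonnegative and nonzero and $\theta_1$ is radial. Then $P_{11}=P_{22}$. By Plancherel's theorem, up to a common positive factor,

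$$\operatorname{tr}P=\iint\frac{|\hat\theta_1(\xi)|^2|\hat\theta_2(\zeta)|^2}{|\xi|^2+|\zeta/R|^2}\,d\xi\,d\zeta,\qquad\sum_{i\ge3}P_{ii}=\iint\frac{|\zeta/R|^2|\hat\theta_1(\xi)|^2|\hat\theta_2(\zeta)|^2}{(|\xi|^2+|\zeta/R|^2)^2}\,d\xi\,d\zeta .$$

As $R\to\infty$, the first integral tends to infinity, because $\xi\in\mathbb R^2$ and $\hat\theta_1(0)>0$. The second is at most $\pi\|\hat\theta_1\|_\infty^2\|\hat\theta_2\|_2^2$. So (18) gives $\beta_1+\beta_2\ge0$ at $x_0$, a contradiction.

(i) Let $\eta>0$ and let $x_0\in\Omega$ be a density point of $E=\{u_a+\eta\le\bar u\le u_b-\eta\}$. Note that $d=0$ a.e. in $E$. Given $0\ne V\in C_c^\infty(D_1)$, put $\theta=-\operatorname{div}(a(x_0)\nabla V)$. Let $\chi_n$ be the indicator function of $E\cap D_{1/n}(x_0)$, rescaled to $D_1$. Choose constants $c_n\to0$ so that $\chi_n(\theta-c_n)$ has mean zero.

Lemma 4 and Theorem 4, applied to a small multiple of these functions, give $\int B(x_0)\nabla V\cdot\nabla V\ge0$. Taking $V=V_0\cos(t\,e\cdot x)$ and letting $t\to\infty$, we obtain $B(x_0)e\cdot e\ge0$. □

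### 5.3 A necessary and sufficient condition for local optimality

The first part of the next lemma rests on Maz'ya's capacitary strong type inequality [10], whose short proof we include.

**Lemma 6** *Let $F\subset\bar\Omega$ be compact. If (16) holds for all compact $K\subset F$, then every bounded $h$ vanishing outside $F$ satisfies*

$$\|h\|_*^2+\|h\|_{L^1}^2\le C\|h\|_\infty\int_\Omega|d||h|.\tag{19}$$

*The hypothesis holds whenever $\nabla d\ne0$ on $Z\cap F$.*

*Proof.* For Lipschitz $\phi$ and $k\in\mathbb Z$, put $\phi_k=\min\{(|\phi|-2^{k-1})_+,2^{k-1}\}$. Then $\operatorname{cap}\{|\phi|\ge2^k\}\le4^{1-k}\|\phi_k\|^2$ and $\sum_k\|\phi_k\|^2\le\|\phi\|^2$. Consequently

$$\int_F(|\phi|-|d|)_+=\int_0^\infty\big|F\cap\{|d|\le t\le|\phi|\}\big|\,dt\le C\int_0^\infty t\operatorname{cap}\{|\phi|\ge t\}\,dt\le6C\|\phi\|^2.$$

It follows that

$$\int_\Omega|h||\phi|\le\int_\Omega|d||h|+6C\|h\|_\infty\|\phi\|^2.$$

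Replace $\phi$ by $s\phi$ and optimize in $s>0$. The supremum over $\|\phi\|\le1$ and the choice $\phi=1$ give (19).

For the last assertion, extend $d$ as a $C^1$ function. Cover $F$ by finitely many closed cubes, on each of which either $|d|\ge c$ or $|\partial_id|\ge c$ for some $i$. It suffices to consider $K$ contained in one cube. In the first case, use $|K|\le\operatorname{cap}(K)$. In the second, $K$ meets each line parallel to the $x_i$ axis in a set of length at most $2\max_K|d|/c$. By (2), its projection along that axis has measure at most $C\operatorname{cap}(K)$. □

**Theorem 6** *Let $\bar u$ be stationary and satisfy (R), and assume $\beta_{N-1}+\beta_N<0$ on $Z$. The following are equivalent.*

*(a) $\bar u$ is a local solution of (P).*

*(b) Inequality (16) holds, with one constant, for all compact $K\subset\bar\Omega$.*

*(c) There are $\varepsilon,\delta>0$ such that every feasible $u$ with $\|u-\bar u\|_\infty\le\varepsilon$ satisfies*

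$$J(u)\ge J(\bar u)+\delta\big(\|y_u-\bar y\|_{H^1(\Omega)}^2+\|u-\bar u\|_{L^1(\Omega)}^2\big).$$

*When they hold, $|\{|d|\le t\}|\le Ct$ for all $t>0$, the control is bang-bang, and $\{d>0\}$ has finite perimeter in $\Omega$. The implication (b)$\Rightarrow$(c) needs only stationarity.*

*Proof.* Assume (a). Inequality (16) holds near each point of $Z$ by Theorem 5(iii). It holds near every other point because $|K|\le\operatorname{cap}(K)$. A finite covering of $\bar\Omega$ gives (b).

Assume (b), let $u$ be feasible, and put $h=u-\bar u$. By (7), (12) and (19),

$$J(u)-J(\bar u)\ge L(u)-L(\bar u)\ge\int_\Omega|d||h|-C\|h\|_*^2\ge\frac12\int_\Omega|d||h|$$

when $\|h\|_\infty$ is small. Theorem 1 gives $\|y_u-\bar y\|\le C\|h\|_*$, so (c) follows from (19). Clearly (c) implies (a).

Finally, take $K=\{|d|\le t\}$ in (16). This gives the measure estimate, and (11) shows that $\bar u$ is bang-bang. The functions $\min(d_+/t,1)$ are then bounded in $W^{1,1}(\Omega)$ and converge to $1_{\{d>0\}}$ as $t\to0$. □

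### 5.4 The switching set for smooth data

By Theorem 2, $d$ now extends to $\mathbb R^N$ with a gradient satisfying (4). We use two standard consequences. First,

$$|\nabla d(x)-\nabla d(\xi)|\le C|x-\xi|\log(1/|x-\xi|)\quad\text{for }|x-\xi|\le\tfrac12.\tag{20}$$

Second, on each ball of radius $r$ there is a quadratic polynomial $q$ with $|d-q|\le Cr^2$ and $|\nabla(d-q)|\le Cr$. To obtain it, mollify $d$ at scale $r$ with an even kernel, take the Taylor polynomial at the centre, and adjust the constant term. By equivalence of norms on quadratic polynomials,

$$\sup_{D_r(x)}|\nabla d|\le C\Big(r^{-1}\sup_{D_r(x)}|d|+r\Big).\tag{21}$$

**Theorem 7** *Let the data be smooth and let $\bar u$ be a local solution satisfying (R). For each compact $F\subset\Omega\cap\{\beta_1+\beta_2<0\}$, there are $C,\kappa>0$ such that $|F\cap\{|d|\le t\}|\le Ct^\kappa$ for all $t>0$.*

*Proof.* It suffices to work in a small cube $Q$, of side $r_0$, centred at a point of $F$. For $D_r(x)\subset Q$, inequality (17) gives $S=\sup_{D_r(x)}|d|>cr^2$. By (21), $|\nabla d|\le CS/r$ on this ball. Hence $|d|\ge S/2$ on a smaller ball inside it, of radius comparable to $r$.

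So there are an integer $p\geq2$ and $c'>0$ with the following property. If a cube of side $r$ in $Q$ is divided into $p^N$ equal cubes, then $|d|>c'r^2$ on one of them. Discard that cube and repeat in the others. After $k$ steps,

$$\big|Q\cap\{|d|\le c'r_0^2p^{-2k}\}\big|\le(1-p^{-N})^k|Q|.\qquad\square$$

In the plane the two eigenvalue sums coincide, and (16) has a pointwise form. The doubly logarithmic divergence in the next proof is the one by which Monneau and Weiss [11] exclude cross-shaped singularities. Here no information on the shape of $Z$ is needed.

**Theorem 8** *Let $N=2$, let the data be smooth, and let $\bar u$ be stationary. Then (16) holds on $\bar\Omega$ if and only if $\nabla d\ne0$ at every point of $Z$. In particular, if (R) holds and $\operatorname{tr}(a^{-1}B)<0$ on $Z$, then*

$$\bar u\text{ is a local solution}\iff|d|+|\nabla d|>0\ \text{ on }\bar\Omega.$$

*Proof.* In view of Lemma 6 and Theorem 6, we only have to show that (16) excludes a common zero of $d$ and $\nabla d$. Suppose $0\in\bar\Omega$ is such a point. Since $\operatorname{cap}(\bar D_r\cap\bar\Omega)\le C/\log(1/r)$, we have

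$$|\Omega\cap D_r\cap\{|d|\le t\}|\le\frac{Ct}{\log(1/r)}\quad\text{for small }r.\tag{22}$$

*Case 1: $0$ is not isolated in $Z$.* By Rolle's theorem, there are arbitrarily small $\rho>0$ and unit vectors $e$, depending on $\rho$, such that $p(s)=\partial_ed(se)$ vanishes at $0$ and at $\rho$.

Apply (4) at a maximum point of $|p|$ on $[0,\rho]$, with step equal to the distance to the nearer endpoint. This gives $2\max|p|\le\max|p|+C\rho$. Applying (4) at $0$ extends the bound $|p|\le C\rho$ to $[-\rho,\rho]$. Hence $|d(se)|\le C\rho^2$ for $|s|\le\rho$.

Put $\ell=\log(1/\rho)$ and

$$S=\Big\{se+te^\perp:\ \frac\rho{\sqrt\ell}\le|s|\le\rho,\ \ |t|\le\frac{\rho^2}{\ell|s|}\Big\}.$$

On $S$ we have $|t|\le|s|$, so $S\subset D_{2\rho}$, and $|\nabla d|\le C\ell|s|$ by (20). Integrating in $t$ gives $|d|\le C\rho^2$ on $S$.

The set $S$ is symmetric about the origin and has area $2\rho^2\ell^{-1}\log\ell$. Since $\Gamma$ is smooth,

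$$|S\cap\Omega|\ge\rho^2\ell^{-1}\log\ell-C\rho^3,$$

also when $0\in\Gamma$. Then (22) gives $\log\ell\le C$, which is false for small $\rho$.

*Case 2: $0$ is isolated in $Z$.* Then $d$ has one sign in a punctured relative neighbourhood of $0$, so $\bar u$ coincides there with $u_a$ or with $u_b$. By local elliptic regularity, the state, the adjoint state and $d$ are smooth near $0$, up to the boundary. Thus $|d|\le Cr^2$ in $\Omega\cap D_r$. Now (22) gives $cr^2\le Cr^2/\log(1/r)$, again a contradiction. □

### 5.5 Sharpness of the thresholds

**Theorem 9** *Let $B_0=\operatorname{diag}(\beta_1,\dots,\beta_N)$ with $\beta_1\le\dots\le\beta_N$. In each of the following cases there is a problem (P), with $a=I$ and one gradient constraint, that has a local solution satisfying (R), with $B\equiv B_0$ and with the stated property.*

*(a) If $\beta_1+\beta_2>0$: the function $d$ vanishes on a ball.*

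*(b) If $\beta_{N-1}+\beta_N>0$: inequality (16) fails.*

*Proof.* Let $\Omega=D_3$ and $f=u-y$, so that $y_u=w_u$. Let $u_a=0$ in $D_2$, $u_a=-1$ elsewhere, and $u_b=u_a+1$. Write $\tilde x=(x_{N-1},x_N)$.

Choose a smooth $d$ with $d\ge0$ in $D_1$, $d>0$ for $1\le|x|<2$, and $d=2-|x|$ for $|x|\ge3/2$. In case (a), require $d=0$ in $D_{1/2}$. In case (b), require $d\ge|\tilde x|^2$ in $D_1$, with equality in $D_{1/2}$. In the latter case the sets $\bar D_{1/2}\cap\{|\tilde x|\le r\}$ violate (16) as $r\to0$, since their measure is of order $r^2$ and their capacity tends to zero.

Define the smooth function $\psi$ by $(\psi,\phi)=\int_\Omega\partial_1\phi$ for all $\phi$. With $\gamma$ large, consider

$$J(u)=\int_\Omega\Big[\frac\gamma2y_u^2+(d-\psi)u\Big],\qquad G_1(u)=\int_\Omega\Big[\partial_1y_u+\frac12B_0\nabla y_u\cdot\nabla y_u\Big]\le0.$$

Then $\bar u=0$ is stationary, with $\bar\lambda_1=1$, switching function $d$, and $B\equiv B_0$. Here $\Sigma=\partial D_2$. If $\psi$ vanished on $\Sigma$, the equation $-\Delta\psi+\psi=0$ and analyticity would force $\psi\equiv0$, which is false. So (R) holds. Moreover

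$$L(u)=\int_\Omega du+\frac12Q(u),\qquad Q(u)=\int_\Omega(B_0\nabla w_u\cdot\nabla w_u+\gamma w_u^2).$$

It remains to show that $L(u)\ge0$ when $u\in U_{ad}$ and $\|u\|_\infty\le\varepsilon$, with $\varepsilon$ small.

Split $u=h+k$, where $h=u1_{D_1}\ge0$. Lemma 6 gives $\|k\|_*^2\le C\varepsilon\int dk$. Let $V$ be the whole-space potential of $h$ from Lemma 1, and put

$$p_0=\int_{\mathbb R^N}V^2,\qquad p_i=\int_{\mathbb R^N}(\partial_iV)^2,\qquad p=\sum_{i\ge1}p_i.$$

By (9), $2p_i\le p+p_0$. In case (a) this gives

$$\sum_{i\ge1}\beta_ip_i\ge\beta_2p-(\beta_2-\beta_1)p_1\ge\tfrac12(\beta_1+\beta_2)p-Cp_0.$$

In case (b) it gives

$$\sum_{i\ge1}\beta_ip_i\ge\tfrac12(\beta_{N-1}+\beta_N)p-C\sum_{i=0}^{N-2}p_i .$$

To estimate the last sum, add the identities (10) for the last two coordinate directions:

$$2\sum_{i=0}^{N-2}p_i=\iint K_0(x-\xi)h(x)h(\xi)\,dx\,d\xi,\qquad K_0(x)=-\tilde x\cdot\nabla_{\tilde x}\Phi(|x|)\ge0.$$

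The integral of $K_0$ over the first $N-2$ variables equals $-|\tilde x|\Phi_2'(|\tilde x|)$, where $\Phi_2$ is the planar fundamental solution. It is therefore bounded. By symmetry, the double integral is twice its part over $|\tilde\xi|\le|\tilde x|$. Hence it is at most $C\varepsilon\int|\tilde x|^2h\le C\varepsilon\int dh$.

In both cases we have proved

$$\int_{\mathbb R^N}B_0\nabla V\cdot\nabla V\ge c\|V\|_{H^1(\mathbb R^N)}^2-C\|V\|_{L^2(\mathbb R^N)}^2-C\varepsilon\int_\Omega dh.$$

Since $h$ is supported at a fixed distance from $\Gamma$,

$$\|w_h-V\|_{H^1(\Omega)}+\|V\|_{H^1(\mathbb R^N\setminus\bar\Omega)}\le C\int_\Omega h=C\int_\Omega w_h\le C\|w_h\|_{L^2(\Omega)}.$$

By Young's inequality, $Q(h)\ge c'\|h\|_*^2-C\varepsilon\int dh$ once $\gamma$ is large, independently of $\varepsilon$. Using Young's inequality once more,

$$Q(u)\ge Q(h)-c'\|h\|_*^2-C\|k\|_*^2\ge-C\varepsilon\int_\Omega du.$$

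Thus $L(u)\ge\frac12\int_\Omega du\ge0$ for small $\varepsilon$. □

In particular, an integrand with a direction of strict concavity is compatible with local optimality and with $d=0$ on an open set, provided the next eigenvalue outweighs the negative one. We have not treated the borderline cases of Theorem 9, in which the sum of the two eigenvalues is exactly zero.

## References

[1] E. Casas, L.A. Fernández and M. Mateos. Second-order optimality conditions for semilinear elliptic control problems with constraints on the gradient of the state. *Control and Cybernetics*, 28(3), 1999.

[2] E. Casas, D. Wachsmuth and G. Wachsmuth. Sufficient second-order conditions for bang-bang control problems. *SIAM J. Control Optim.*, 55:3066–3090, 2017.

[3] S. Chanillo, C.E. Kenig and T. To. Regularity of the minimizers in the composite membrane problem in $\mathbb R^2$. *J. Funct. Anal.*, 255:2299–2320, 2008.

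[4] C. Christof and G. Wachsmuth. No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.*, 28:2097–2130, 2018.

[5] F.H. Clarke. A new approach to Lagrange multipliers. *Math. Oper. Res.*, 1:165–174, 1976.

[6] J.-M. Delort. Existence de nappes de tourbillon en dimension deux. *J. Amer. Math. Soc.*, 4:553–586, 1991.

[7] L. Ferreri, I. Mazari-Fouquer and R. Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694, 2026.

[8] H.J. Kelley. A second variation test for singular extremals. *AIAA J.*, 2:1380–1382, 1964.

[9] I. Mazari, G. Nadin and Y. Privat. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. *Comm. Partial Differential Equations*, 47:797–828, 2022.

[10] V. Maz'ya. *Sobolev Spaces with Applications to Elliptic Partial Differential Equations.* Second edition, Springer, Heidelberg, 2011.

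[11] R. Monneau and G.S. Weiss. An unstable elliptic free boundary problem arising in solid combustion. *Duke Math. J.*, 136:321–341, 2007.

[12] H. Triebel. *Theory of Function Spaces.* Birkhäuser, Basel, 1983.

[13] G.M. Troianiello. *Elliptic Differential Equations and Obstacle Problems.* Plenum Press, New York, 1987.

[14] G. Wachsmuth. Second-order conditions for bang-bang control of elliptic equations in arbitrary dimensions. Preprint, 2026.
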